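# Learning Optimally Succinct Models: Matching Bounds for Hashing, Elias–Fano Indices, and Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for small devices must be stored in few bits. Suppose that there are $m$ features, that $n$ of them have non-zero weights of magnitude at most $K$, and that each input has at most $k$ non-zero entries. We show that the smallest model size that guarantees excess logistic loss $\epsilon\le10^{-3}$ is

$$(1+o(1))\,n\left[\log_2\min\left\{\frac k\epsilon,\frac mn\right\}+\log_2\left(K\sqrt{\frac{\min\{k,n\}}{\epsilon}}\right)\right]+\log_2\log_2m$$

bits, whenever $k\ge2$, $n\to\infty$ and $k/\epsilon\to\infty$. The lower bound holds for arbitrary decoders, even at fixed accuracy. The upper bound is attained with a number of examples independent of $m$. We also determine, up to a constant factor, the size needed to compete with all weight vectors of bounded L1 norm, and attain it in polynomial time.

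## 1 Introduction

A language-processing model on a phone competes for storage with everything else on the device. Such a model may have millions of features, although few of them matter and few occur in any one input. It is therefore common to prune, hash and quantize the model before shipping it.

Senuma and Aizawa (2016) analyzed such a pipeline. Their benchmark was $B_{m,n}=\lceil\log_2\binom mn\rceil$, the cost of naming the relevant features. For $n,k=o(\sqrt m)$ and $K=o(m)$, their main theorem gives an accurate model of $B_{m,n}+o(m)$ bits, using a number of examples proportional to $\log m$. The second term dominates, since their proof spends $\Theta(\sqrt m)$ bits on each weight.

In the strict sense, a representation is succinct if its size is $1+o(1)$ times the minimum possible. For classifiers, this minimum need not be $B_{m,n}$. A classifier does not have to name its features, and it may be non-linear or occasionally wrong. On the other hand, it must carry information about the weights. What, then, is the minimum?

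This paper answers the question as follows.

1. We determine the minimum size with its leading constant (Theorem 4.2). The conditions $n,k=o(\sqrt m)$ and $K=o(m)$ are not needed, and the sample size does not grow with $m$.
2. Our lower bound applies to every method of decoding bits into predictions. Its main tool is a dimension-free list-decoding bound for halfspaces (Lemma 4.6).
3. We give a polynomial-time pipeline that uses $O(nK\sqrt{k/\epsilon}+\log\log m)$ bits, compared with $O((n^2K^2/\epsilon)\log m)$ from standard sparsification. It competes with a whole L1 ball, and its size is optimal for that task (Theorem 4.8).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the methods and proofs, and Section 5 concludes.

## 2 Related Work

Feature hashing (Weinberger et al., 2009) and the Count-Sketch (Charikar et al., 2002) remove the feature dictionary. Tai et al. (2018) used such sketches to learn compressed classifiers. Bloomier filters (Chazelle et al., 2004) store values without their keys, and Golovin et al. (2013) analyzed randomized rounding for logistic loss. Strimel et al. (2018) combined perfect hashing, fingerprints and quantization, and measured the effect on accuracy experimentally. Our first pipeline uses these known ingredients. What is new is the proof that, with the right parameters, no method improves on its leading term.

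Ng (2004) showed that L1-regularization needs a number of examples logarithmic in $m$. For weights of L1 norm $B$, Maurey's sampling method or greedy selection leaves $s=O(B^2/\epsilon)$ features (Shalev-Shwartz et al., 2010). Acharya et al. (2019) encode the sampled model in $O(s\log(em/s))$ bits plus one scalar. This is the closest polynomial-time guarantee that we know of. Theorem 4.8 improves it for sparse inputs.

Sharp space lower bounds are known for approximate membership (Carter et al., 1978; Guo and Li, 2026), where a query contains a single key. Alon and Klartag (2017) determined the size of inner-product sketches up to constant factors. Pagh and Sivertsen (2020) obtained the leading constant for dense vectors when *every* query must be answered correctly. Our decoder may fail on a constant fraction of inputs, and our encoder may know the input distribution.

Our notion of size is the logistic-loss analogue of representation dimension (Beimel et al., 2010). Feldman and Xiao (2015) related that dimension to one-way communication and bounded it below by the Littlestone dimension, up to a constant factor. Our binary-search test is a version of their argument. We also use the coordinate-fixing argument of Göös et al. (2016). The additive $\log\log m$ term parallels the perfect-hashing bound of Fredman and Komlós (1984). Lemma 4.6 iterates the classical second-moment proof of the Johnson bound, and is related in spirit to discrepancy bounds for halfspaces (Hatami et al., 2020).

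## 3 Notation

We write $\log$ for the natural logarithm, $\lg$ for $\log_2$, and $[m]$ for $\{1,\dots,m\}$. The $i$-th basis vector is $e_i$, and $v_R$ is the restriction of $v$ to the coordinates in $R$. We set $\sigma(z)=1/(1+e^{-z})$ and $\operatorname{sgn}0=1$. All constants in asymptotic notation are absolute.

The Elias–Fano scheme stores a sorted list of $t\le H$ integers from $[H]$ in $t\lg(H/t)+O(t)$ bits (Fano, 1971; Elias, 1974).

## 4 Learning Optimally Succinct Models

Throughout, $2\le k\le m$, $m\ge6$, $0<\epsilon\le10^{-3}$ and $0<\delta<1/2$. Inputs lie in
$$\mathcal X=\{x\in[-1,1]^m:\|x\|_0\le k\}.$$
Examples are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. A predictor $f$ is a measurable map from inputs to logits, and its risk is
$$\mathcal E(f)=\mathbb E\log(1+e^{-yf(x)}).$$
We identify a vector $\theta$ with the predictor $x\mapsto\theta\cdot x$, and consider two classes:
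$$\mathcal W_0(n,K)=\{\theta:\|\theta\|_0\le n,\ \|\theta\|_\infty\le K\},\qquad \mathcal W_1(B)=\{\theta:\|\theta\|_1\le B\}.$$

A *format* is a finite set $\mathcal F$ of predictors, and its *size* is $\lg|\mathcal F|$. It may depend on the numerical parameters, but not on $\mathcal D$. It is *accurate for* $\mathcal W$ if, for every $\mathcal D$ and $\theta\in\mathcal W$, some $f\in\mathcal F$ has $\mathcal E(f)\le\mathcal E(\theta)+\epsilon$.

A learner that outputs $S$ bits, and meets this guarantee with positive probability on every $\mathcal D$, defines an accurate format of size at most $S$. Randomized decoding does not help, because averaging the predicted probabilities cannot increase log loss.

We say that the labels *follow* $\theta$ if $\Pr[y=1\mid x]=\sigma(\theta\cdot x)$. In that case $\theta$ is optimal among all predictors, and Pinsker's inequality gives
$$\mathcal E(f)-\mathcal E(\theta)\ge2\,\mathbb E\big(\sigma(f(x))-\sigma(\theta\cdot x)\big)^2.\tag{1}$$

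### 4.1 Pipelined method

Put
$$d=\min\{k,n\},\qquad \Lambda=\log\frac{16}\epsilon,\qquad \beta=\frac{\epsilon}{16(\Lambda+1)},\qquad H=\min\left\{m,\left\lceil\frac{2nk}\beta\right\rceil\right\}.$$

If $H=m$, our only hash function is the identity. Otherwise, we fix a list of $\lceil6H\log m\rceil$ maps $[m]\to[H]$ such that any two features collide under at most a $2/H$ fraction of them. Such a list exists: for random maps, the Chernoff bound shows that a given pair violates the condition with probability at most $m^{-2}$.

**Definition 4.1.** A vector $\theta\in\mathcal W_0(n,K)$ is compressed as follows.

1. Round the weights independently and without bias to adjacent multiples of $\sqrt{\epsilon/d}$. Zero weights stay zero.
2. Choose a random hash function $\pi$ from the list. For each $i\in\operatorname{supp}\theta$, put the rounded weight in bucket $\pi(i)$. If several weights meet in a bucket, keep any one.
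3. Store the index of $\pi$, the occupied buckets by the Elias–Fano scheme, and their values. Pad with zero values to exactly $n$ buckets.
4. To predict on $x$, sum $x_i$ times the value in bucket $\pi(i)$ over all $i$, reading empty buckets as zero. Clip the sum to $[-\Lambda,\Lambda]$.

### 4.2 Error analysis

Define
$$L_1=\lg\min\left\{\frac k\epsilon,\frac mn\right\},\qquad L_2=\lg\left(K\sqrt{d/\epsilon}\right),\qquad L=L_1+L_2.$$

**Theorem 4.2.** *Let $3\le n\le m/2$ and $K\ge1$.*

*(a) There is a learner that outputs a model of at most*
$$nL+\lg\lg m+O(n\log L+L)\tag{2}$$
*bits from $T=O\big(\epsilon^{-2}\log^2(1/\epsilon)\,(nL+\log(1/\delta))\big)$ examples. For every $\mathcal D$, with probability at least $1-\delta$, the risk of the model is at most $\min_{\theta\in\mathcal W_0(n,K)}\mathcal E(\theta)+\epsilon$.*

*(b) Every format accurate for $\mathcal W_0(n,K)$ has size at least*
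$$nL+\lg\lg m-O\left(n\log L+L+\frac{nL}{\sqrt{\max\{d,1/\epsilon\}}}\right).\tag{3}$$
*This holds even if accuracy is required only when the labels follow some $\theta\in\mathcal W_0(n,K)$.*

We first interpret the bounds. Each relevant feature costs $L_1$ bits for its position and $L_2$ bits for its value. If $n\to\infty$ and $k/\epsilon\to\infty$, both error terms are $o(nL)$, which gives the formula in the abstract. Since $L=O(\log(kK/\epsilon))$, the sample size has a bound independent of $m$.

Under the conditions of Senuma and Aizawa, with $\epsilon$ fixed, (2) is $O(n\log m)$, in place of their $\Theta(n\sqrt m)$. Part (b) also covers their form of guarantee. The optimal risk is at most $\log2$, so their extra factor $1+o(1)$ only adds $o(1)$ to the excess risk.

The theorem shows that $B_{m,n}$ can lie on either side of the true minimum. Fix $K$ and $\epsilon$, and let $n=k=\lfloor m^\alpha\rfloor$ with $0<\alpha<1/2$. The minimum size is then
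$$\left(\frac{3\alpha}{2(1-\alpha)}+o(1)\right)B_{m,n}.$$
For $\alpha<2/5$, the whole model is smaller than the list of its features. For $\alpha>2/5$, no format achieves $(1+o(1))B_{m,n}$.

The following lemma is used for both of our pipelines.

**Lemma 4.3.** *Let $\mathcal E(\theta)\le1$, and let $f$ be a random predictor obtained by clipping a random logit to $[-\Lambda,\Lambda]$. Suppose that, for each $x$, this logit agrees with a variable of mean $\theta\cdot x$ and variance at most $\epsilon$, except with probability at most $\beta$. Then, with probability at least $1-\delta/3$, one of $J=\lceil(5/\epsilon)\log(3/\delta)\rceil$ independent copies of $f$ has risk at most $\mathcal E(\theta)+\epsilon/2$.*

*Proof.* The loss is non-negative and has second derivative at most $1/4$. Clipping increases it by at most $e^{-\Lambda}$ and bounds it by $\Lambda+1$. Hence
$$\mathbb E\,\mathcal E(f)\le\mathcal E(\theta)+\epsilon/8+e^{-\Lambda}+\beta(\Lambda+1)=\mathcal E(\theta)+\epsilon/4.$$
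By Markov's inequality, each copy succeeds with probability at least $(\epsilon/4)/(1+\epsilon/2)\ge\epsilon/5$. □

*Proof of Theorem 4.2(a).* We have $\lg(H/n)\le L_1+O(\log L)$. The buckets therefore take $nL_1+O(n\log L)$ bits. The values take $nL_2+O(n)$ bits, and the hash index takes at most $\lg\lg m+O(\log n+L)$ bits. This gives (2).

Let $\theta$ minimize the risk over $\mathcal W_0(n,K)$, so that $\mathcal E(\theta)\le\log2$. Fix $x$. At most $d$ rounded weights contribute to its logit, so rounding has variance at most $\epsilon/4$. Hashing leaves this logit unchanged unless a feature of $x$ collides with a different feature of $\theta$. That has probability zero for the identity, and at most $2nk/H\le\beta$ otherwise. Thus Lemma 4.3 applies.

The learner draws $J$ hash functions and minimizes empirical risk over all models that use one of them. With probability at least $1-\delta/3$, some candidate has risk at most $\mathcal E(\theta)+\epsilon/2$. There are $J\,2^{O(nL)}$ candidates, and their losses lie in $[0,\Lambda+1]$. By Hoeffding's inequality and a union bound, the stated $T$ estimates all their risks within $\epsilon/4$ with probability at least $1-\delta/3$. □

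### 4.3 Lower bound

We prove (3) for formats accurate for $\mathcal W_0(n+2,K)$, where $n\ge1$ and $m\ge2n+4$. This suffices, because replacing $n$ by $n+2$ changes $L$ by $O(1)$ and $d$ by a factor of at most three.

Let $r$ be the largest odd integer not exceeding $\min\{L,\sqrt{\max\{d,1/\epsilon\}}\}$, and put $E=\log L+L/r$. It is enough to show that
$$\lg|\mathcal F|\ge n(L-O(E))+\lg\lg m.\tag{4}$$
Until the last step, we assume that $r$ exceeds a sufficiently large absolute constant. Note that $d\ge r^2$ or $\epsilon\le r^{-2}$.

**The hard instances.** Divide the features into three parts:

- one *anchor*, whose basis vector we call $e_0$;
- $n$ *blocks*, each of size $M=\lfloor m/(2n)\rfloor$;
- a *pool* of the remaining features, which number at least $m/3$.

The anchor and one pool feature have weight $K$. In block $j$, the feature at position $p_j\in[M]$ has weight $v_j\in[K(1-\frac1{2r}),K]$. All other weights are zero.

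A *test with margin* $t\in(0,1]$ is an input distribution under which $|\theta\cdot x|\ge t$. A predictor *passes* it if
$$\Pr[\operatorname{sgn}f(x)\ne\operatorname{sgn}(\theta\cdot x)]\le30\epsilon/t^2.$$
A wrong sign contributes at least $2(\sigma(t)-1/2)^2\ge t^2/10$ in (1). Suppose that the inputs come from an equal mixture of three tests and the labels follow $\theta$. Then every predictor with excess risk at most $\epsilon$ passes all three.

We construct one test for the positions, one for the values, and one for the pool. The first two rely on a standard lemma.

**Lemma 4.4** (cf. Göös et al., 2016). *Let $\Sigma$ be finite and $A>1$. Suppose $G$ contains more than a fraction $A^{-n(1-1/r)}$ of $\Sigma^n$. Then there are a distribution $\mu$ on $G$ and a set $F\subseteq[n]$ with $|F|>n/r$ such that the coordinates outside $F$ are constant under $\mu$, and*
$$\mu(z_U=w)\le(A/|\Sigma|)^{|U|}\qquad\text{for all }U\subseteq F,\ w\in\Sigma^U.$$

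*Proof.* Take a maximal set $I$ for which some assignment to $I$ is shared by at least a fraction $(A/|\Sigma|)^{|I|}$ of $G$. Let $\mu$ be uniform on those elements, and let $F=[n]\setminus I$. Maximality gives the displayed inequality. Counting gives $|G|(A/|\Sigma|)^{|I|}\le|\Sigma|^{n-|I|}$, so $|I|<n(1-1/r)$. □

**Lemma 4.5 (positions).** *There is a test for each $p\in[M]^n$ that avoids the pool and whose correct signs do not depend on $v$. Every predictor passes for at most a fraction $2^{-n(L_1-O(E))}$ of the vectors $p$.*

*Proof.* For $1\le q\le M$, let $P$ be the following distribution on one block: choose $q$ distinct features uniformly, and give them independent uniform values $\pm1/K$. Let $P_{i,b}$ be $P$ conditioned on $x_i=b/K$, where $b=\pm1$. Its density with respect to $P$ is $(2M/q)\mathbf 1[x_i=b/K]$.

The densities of $P_{i,b}$ and $P_{i',b}$ have inner product $2M/q$ in $L^2(P)$ if $i=i'$. Otherwise their inner product is $M(q-1)/(q(M-1))\le1$.

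In each case below we choose $A$ with $\lg A\ge L_1-O(\log r)$, and show that the passing fraction is at most $A^{-n(1-1/r)}$. This is trivial if $A\le1$. Otherwise, suppose it fails, and take $\mu$ and $F$ from Lemma 4.4.

For $U\subseteq F$ and fixed signs $b_U$, let $\rho$ be the density of $\mathbb E_{p\sim\mu}\bigotimes_{j\in U}P_{p_j,b_j}$ with respect to $P^{\otimes U}$. Taking independent $p,p'\sim\mu$ and expanding the product gives
$$\mathbb E\rho^2\le\mathbb E_{p,p'}\prod_{j\in U}\left(1+\frac{2M}q\mathbf 1[p_j=p'_j]\right)\le\left(1+\frac{2A}q\right)^{|U|}.\tag{5}$$

*Case 1: $\epsilon\le r^{-2}$.* Set $q=\min\{k-1,\lceil M/r\rceil\}$ and $A=r^{-2}\min\{q/\epsilon,M\}$.

The test chooses a uniform block $j$ and fills it from $P$ or $P_{p_j,1}$ with equal probability. It sets the anchor input to $-1/(2K)$ and all other inputs to zero. This is a test with margin $1/4$, and the correct sign is positive exactly when feature $p_j$ has input $1/K$.

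Passing means error at most $480\epsilon$. Since $|F|>n/r$, there is $j\in F$ for which the errors under $P$ and $P_{p_j,1}$, averaged over $\mu$, sum to at most $\gamma=960r\epsilon$.

Consider the event $\operatorname{sgn}f=1$ for this block. It has probability at most $\gamma+q/(2M)$ under $P$, and at least $1-\gamma$ under $\mathbb E_\mu P_{p_j,1}$. Cauchy–Schwarz and (5) give
$$(1-\gamma)^2\le\gamma+\frac q{2M}+\frac{2A\gamma}q+\frac AM.$$
Since $A>1$ implies $M>r^2$, each term on the right is $O(1/r)$. This is a contradiction.

*Case 2: $\epsilon>r^{-2}$.* Here $d\ge r^2$ and $\lg(1/\epsilon)=O(\log r)$. Set $q=\min\{\lfloor k/r\rfloor,M\}$ and $A=q/r^2$.

The test chooses a uniform set $R$ of $r$ blocks and uniform signs $b_R$ subject to $\sum_jb_j=\pm1$. It fills each block $j\in R$ independently from $P_{p_j,b_j}$. The logit $\sum_jb_jv_j/K$ is within $1/2$ of $\sum_jb_j$. Thus the test has margin $1/2$, and passing means error at most $0.12$.

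With probability at least $1-1/e$, the set $U=R\cap F$ is non-empty. Fix such an $R$ and let $p\sim\mu$. Replace the blocks in $U$ by independent draws from $P$. By (5), this changes the joint law of $(b,x)$ in total variation by at most
$$\tfrac12\sqrt{(1+2/r^2)^r-1}\le0.01.$$

Fix $j\in U$. The other $r-1$ signs sum to zero with probability $(r+1)/(2r)$. Given such signs, the correct answer is $b_j$, which is uniform and independent of the modified input. The error on the modified input is therefore at least $1/4$. The original error, averaged over $\mu$, is at least $(1-1/e)\cdot0.24>0.12$, a contradiction. □

For the values, we need inputs on which many weights contribute. We also need those contributions to nearly cancel, since otherwise the sigmoid saturates and hides errors. We therefore draw inputs from a thin slab around the decision boundary.

The next lemma shows that one predictor can succeed on only polynomially many essentially different slabs, whatever the dimension. Let $g\sim N(0,I_d)$ and $0<h\le1/2$. For a unit vector $u$, define
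$$\psi_u(g)=\operatorname{sgn}(u\cdot g)\,\mathbf 1[h\le|u\cdot g|\le2h].$$
Bounding the normal density on $[0,1]$ gives $0.48h\le\mathbb E|\psi_u|\le0.8h$. We say that a function $\varphi:\mathbb R^d\to[-1,1]$ *fits* $u$ if $\mathbb E[\varphi\psi_u]\ge h/5$.

**Lemma 4.6 (list decoding).** *Let $c_0=6400^2$. For any measurable $\varphi$, the unit vectors with non-negative coordinates that $\varphi$ fits can be covered by at most $(2/h)^3$ Euclidean balls of radius $c_0h$.*

*Proof.* Let $u,u'$ be distinct non-negative unit vectors at angle $\alpha\le\pi/2$. The joint density of $(u\cdot g,u'\cdot g)$ is
$$\omega(z,z')=\frac1{2\pi\sin\alpha}\exp\left(-\frac{z^2+z'^2-2zz'\cos\alpha}{2\sin^2\alpha}\right).$$
On $[h,2h]^2$, the exponents at $(z,z')$ and $(z,-z')$ are non-positive and differ by at most $8h^2/\sin^2\alpha$. Since $\sin\alpha\ge\|u-u'\|_2/\sqrt2$,
$$\mathbb E[\psi_u\psi_{u'}]=2\iint_{[h,2h]^2}\big(\omega(z,z')-\omega(z,-z')\big)\,dz\,dz'\le\frac{8h^4}{\pi\sin^3\alpha}\le\frac{8h^4}{\|u-u'\|_2^3}.\tag{6}$$

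We claim that, for every $D\ge1$ and unit vector $u_0$, the fitted vectors within $Dh$ of $u_0$ can be covered by at most $D^3$ balls of radius $c_0h$. Taking $D=2/h$ then proves the lemma. The claim is trivial for $D\le c_0$. For $D>c_0$, we deduce it from the claim for $\sqrt D$, which suffices by induction.

Let $W=\{g:|u_0\cdot g|\le5Dh\}$, so that $\Pr[W]\le4Dh$. For a fitted $u$ within $Dh$ of $u_0$, write $u_0=(u_0\cdot u)u+w$, where $w\perp u$ and $\|w\|_2\le Dh$. If $\psi_u(g)\ne0$ and $g\notin W$, then $|w\cdot g|>3Dh$. The latter event is independent of $u\cdot g$ and has probability at most $1/9$. Hence
$$\mathbb E[\varphi\mathbf 1_W\psi_u]\ge h/5-0.8h/9\ge h/10.$$

Take $Q$ such vectors $u$ with pairwise distances exceeding $\sqrt D\,h$. Sum the last inequality over them, and apply Cauchy–Schwarz and (6):
$$(Qh/10)^2\le4Dh\left(Qh+8Q^2hD^{-3/2}\right).$$
Thus $1/100\le4D/Q+32/\sqrt D$, which gives $Q\le800D$.

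A maximal separated set therefore gives a cover by at most $800D$ balls of radius $\sqrt D\,h$ centered at unit vectors. Applying the claim for $\sqrt D$ to each uses at most $800D^{5/2}\le D^3$ balls in total. □

**Lemma 4.7 (values).** *There are a finite set $V\subseteq[K(1-\frac1{2r}),K]$ and a test for each $(p,v)\in[M]^n\times V^n$ that avoids the pool. For each $p$, every predictor passes for at most a fraction $2^{-n(L_2-O(E))}$ of the vectors $v$.*

*Proof.* The test will have margin $t=\min\{1,r\sqrt\epsilon\}$. Passing then means error at most $30\max\{\epsilon,r^{-2}\}\le0.03$. Define
$$h=\frac{2Lt}{K\sqrt d},\qquad \Delta=\begin{cases}2t&\text{if }d<r^2,\\ rhK&\text{if }d\ge r^2.\end{cases}$$
Let $N$ be the largest power of two with $(N-1)\Delta\le K/(2r)$, and let $V=\{K-i\Delta:0\le i<N\}$.

We have $N>K/(4r\Delta)$, $\sqrt\epsilon\le t\le r\sqrt\epsilon$ and $r\le L$. In both cases, these give $\lg N\ge L_2-O(\log L)$. If $N=1$, the claim is trivial with any test, such as $x=e_0$. Assume $N\ge2$, and fix $p$ and a predictor $f$.

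*Case 1: $d<r^2$.* Then $\epsilon\le r^{-2}$. Choose a uniform block $j$ and a uniform step among the $\lg N$ steps of binary search for $v_j$ in $V$. Let $c$ be the threshold at that step, placed midway between adjacent grid points. Give feature $p_j$ input $1$ and the anchor input $-c/K$. The logit $v_j-c$ has magnitude at least $t$.

The set of pairs (block, step) at which $f$ errs determines $v$, because we can replay each search and correct the answers of $f$. Writing $\mathrm H_2$ for binary entropy, the number of passing vectors is therefore at most
$$2^{n\lg N\cdot \mathrm H_2(30/r^2)}\le N^{n/r}.$$
This proves the claim in this case.

*Case 2: $d\ge r^2$.* Here $N\ge2$ implies $h\le1/(2r^2)$. Choose a uniform set $R$ of $d$ blocks, and put $u=v_R/\|v_R\|_2$. Draw a standard Gaussian $g\in\mathbb R^R$ conditioned on
$$h\le|u\cdot g|\le2h\qquad\text{and}\qquad\|g\|_\infty\le L.$$
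For $j\in R$, give feature $p_j$ input $g_j/L$, and set all other inputs to zero. Then $x\in\mathcal X$. Since $\|v_R\|_2\ge K\sqrt d/2$, we have $|\theta\cdot x|\ge t$.

Given the first condition, each $g_j$ is a centered Gaussian of variance at most one plus a term of magnitude at most one. The second condition thus has conditional probability at least $1-2de^{-(L-1)^2/2}\ge0.9$, because $d\le4^L$ and $L\ge r$.

Define $\varphi_R(g)=\operatorname{sgn}f(x)$ if $\|g\|_\infty\le L$, and $\varphi_R(g)=0$ otherwise. This function does not depend on $v$. If the error given $R$ is at most $1/8$, then under the unconditioned Gaussian law,
$$\mathbb E[\varphi_R\psi_u]\ge0.48h\cdot0.9\cdot\tfrac34\ge h/5.$$
By Markov's inequality, for every passing $v$,
$$\Pr_R[\varphi_R\text{ fits }u]\ge3/4.\tag{7}$$

Put $\lambda=8h^{-10r/d}$ and $A=N/\lambda$. Since $r/d\le1/r$ and $\lg(1/h)\le L$, we have $\lg A\ge L_2-O(E)$. It suffices to bound the passing fraction by $A^{-n(1-1/r)}$. If this bound fails, Lemma 4.4 gives a distribution $\mu$ on passing vectors and a set $F$, with $\mu(v_U=w)\le\lambda^{-|U|}$ for $U\subseteq F$.

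The hypergeometric variable $a=|R\cap F|$ has mean greater than $d/r\ge r$ and variance at most its mean. By Chebyshev's inequality, $a\ge d/(2r)$ with probability at least $1/2$. Fix such an $R$.

Group the vectors $v_R$ whose directions $\varphi_R$ fits, first by a ball from Lemma 4.6, and then by an interval of length $hK\sqrt d$ containing the norm. The norms lie in $[K\sqrt d/2,K\sqrt d]$, so there are at most $8h^{-4}$ groups. Each has diameter at most
$$(2c_0+1)hK\sqrt d\le\sqrt{r/2}\;hK\sqrt d\le\Delta\sqrt a.$$

Two members of a group that occur under $\mu$ differ by $\Delta$ times an integer vector supported on $R\cap F$. That vector has L2 norm at most $\sqrt a$, and hence L1 norm at most $a$. There are at most $2^a\binom{2a}a\le8^a$ such vectors. Consequently,
$$\mu(\varphi_R\text{ fits }u)\le8h^{-4}(8/\lambda)^a\le8h\le1/4.$$
Averaged over all $R$, the probability of a fit is at most $5/8$. This contradicts (7). □

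*Proof of Theorem 4.2(b).* Let $\mathcal F(p,v)$ consist of the predictors in $\mathcal F$ that pass both the position test and the value test. By Lemmas 4.5 and 4.7, for uniform $(p,v)$,
$$\mathbb E|\mathcal F(p,v)|\le|\mathcal F|\,2^{-n(L-O(E))}.\tag{8}$$

For each pool feature $i$, let $x^{(i)}=(e_i-e_0/2)/K$. Fix $(p,v)$ and distinct pool features $i,i'$. Give the pool weight to $i$, and let the third test be uniform on $\{x^{(i)},x^{(i')}\}$. The two logits are $1/2$ and $-1/2$. Passing allows error at most $0.12$, so it requires both signs to be correct.

Accuracy on the mixture of the three tests now implies that some $f\in\mathcal F(p,v)$ gives $x^{(i)}$ and $x^{(i')}$ different signs. Thus the patterns $(\operatorname{sgn}f(x^{(i)}))_{f\in\mathcal F(p,v)}$ are distinct for all pool features $i$. It follows that $|\mathcal F(p,v)|\ge\lg(m/3)$, and (8) gives (4).

Finally, suppose $r$ is bounded by an absolute constant. Then $L=O(E)$, and (4) follows from the pool test alone, which gives $|\mathcal F|\ge\lg(m/3)$. □

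### 4.4 Polynomial-time setting

The learner in Theorem 4.2 uses exhaustive search. L1-regularized training is efficient, but its solution need not have only $n$ non-zero weights. We now give a pipeline that needs no such assumption.

**Theorem 4.8.** *Let $B\ge1$, and put*
$$s=\left\lceil\min\left\{B\sqrt{k/\epsilon},\ B^2/\epsilon\right\}\right\rceil,\qquad\Psi=s\lg(2+k/s).$$

*(a) There is a learner that outputs $O(\Psi+\log\log m)$ bits from*
$$T=O\big(\epsilon^{-2}(B^2+\log^2(1/\epsilon))\log(k/(\epsilon\delta))\big)$$
*examples, in time polynomial in $B$, $k$, $1/\epsilon$, $\log(1/\delta)$ and $\log m$. For every $\mathcal D$, with probability at least $1-\delta$, its risk is at most $\min_{\theta\in\mathcal W_1(B)}\mathcal E(\theta)+\epsilon$.*

*(b) If $m\ge s$, every format accurate for $\mathcal W_1(B)$ has size $\Omega(\Psi+\log\log m)$.*

We always have $\Psi=O(B\sqrt{k/\epsilon})$. Since $\mathcal W_0(n,K)\subseteq\mathcal W_1(nK)$, this gives the bound stated in the introduction. The idea is to hash each binary digit of the weights separately. High digits need larger tables, but those tables are sparse and cheap to store.

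*Proof of (a).* The pipeline has four steps.

*Training.* Minimize empirical risk over $\mathcal W_1(B)$ to within $\epsilon/8$. This is a convex problem in the at most $kT$ observed features.

Let $\zeta_1,\dots,\zeta_T$ be independent uniform signs. The standard Rademacher bound for Lipschitz losses (Bartlett and Mendelson, 2002) says that, with probability at least $1-\delta/3$, empirical and true risks on this ball differ by at most
$$O\left(\frac BT\,\mathbb E\Big\|\sum_{t}\zeta_tx^{(t)}\Big\|_\infty+B\sqrt{\frac{\log(3/\delta)}T}\right),$$
where $x^{(t)}$ is the $t$-th training input.

If feature $i$ occurs $T_i$ times, then $T_i\le T$ and $\sum_iT_i\le kT$. Khintchine's inequality with exponent $c=2+\log k$ bounds the expectation over the signs by
$$\sqrt c\,\Big(\sum_iT_i^{c/2}\Big)^{1/c}\le\sqrt{cT}\,k^{1/c}=O(\sqrt{T\log k}).$$
The trained vector $\theta$ therefore has excess risk at most $\epsilon/4$. In particular, $\mathcal E(\theta)\le1$.

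*Rounding.* Let $\eta=B/(2s)$. Truncate $\theta/\eta$ toward zero, leaving a remainder $w$. Following Maurey, add to the truncated vector $2s$ independent vectors, each equal to $\operatorname{sgn}(w_i)e_i$ with probability $|w_i|/(2s)$, and to zero with the remaining probability. The resulting integer vector $z$ satisfies
$$\mathbb E[\eta z]=\theta,\qquad\|z\|_1\le4s,\qquad\operatorname{Var}(\eta z\cdot x)\le\eta^2\min\{k,2s\}\le\epsilon/2.$$
Expanding the magnitudes in binary gives $z=\sum_{0\le j\le\lg(4s)}2^jz^{(j)}$. Here $z^{(j)}\in\{0,\pm1\}^m$ has at most $s_j=4s/2^j$ non-zero entries.

*Hashing.* As in Fredman et al. (1984), reduce feature indices modulo a random prime among the first $\lceil(k+4s)^2\lg m/\beta\rceil$ primes. A non-zero difference of indices has at most $\lg m$ prime factors. For each $x$, the reduction is thus injective on $\operatorname{supp}x\cup\operatorname{supp}z$, except with probability at most $\beta$.

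Let $H'$ be the least power of two that is at least $100\max\{k,s\}$. On the residues, choose a four-wise independent uniform sign function $\xi$. Independently, choose pairwise independent uniform maps $\pi_j$ into $[4^jH']$, all obtained as prefixes of one hash value. Constant-degree polynomials over a binary field provide these functions. Together with the prime, they take $O(\log(ks/\epsilon)+\log\log m)$ bits. This is $O(\Psi+\log\log m)$, because $s\ge\epsilon^{-1/2}$.

Store the tables
$$C_j[b]=\sum_{i:\pi_j(i)=b}\xi(i)z_i^{(j)}.$$
Predict by clipping $\eta\sum_j2^jY_j$, where $Y_j=\sum_ix_i\xi(i)C_j[\pi_j(i)]$.

Condition on $z$ and on a prime for which the reduction is injective. Expanding the square and using four-wise independence gives
$$\mathbb EY_j=z^{(j)}\cdot x,\qquad\operatorname{Var}Y_j\le\frac{2\|x\|_2^2\|z^{(j)}\|_2^2}{4^jH'}\le\frac{8ks}{8^jH'}.$$
By Minkowski's inequality, the unclipped logit has conditional variance at most
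$$\frac{8\eta^2ks}{H'}\Big(\sum_{j\ge0}2^{-j/2}\Big)^2\le\eta^2\min\{k,s\}\le\epsilon/2.$$
Lemma 4.3 now applies, using the variable equal to this logit when the reduction is injective, and to $\eta z\cdot x$ otherwise.

*Encoding and selection.* Table $C_j$ has L1 norm at most $s_j$. Stored as a signed multiset by the Elias–Fano scheme, it takes $O\big(s_j(j+\lg(2+k/s))\big)$ bits. These sizes sum to $O(\Psi)$.

Generate $J$ independent compressed models and choose the best on fresh examples. By Hoeffding's inequality, $O(\Lambda^2\epsilon^{-2}\log(J/\delta))$ examples make the selection loss at most $\epsilon/4$, with probability at least $1-\delta/3$. The total excess risk is at most $\epsilon/4+\epsilon/2+\epsilon/4$. □

*Proof of (b).* Put
$$a=\lceil s/200\rceil,\qquad M=\max\{2,\lfloor k/a\rfloor\},\qquad\kappa=\min\{a,k/2\},\qquad\tau=100\epsilon.$$
Take $a$ blocks of $M$ features, which is possible because $aM\le\max\{s,k\}\le m$. Let $x$ have independent uniform signs on a uniform subset of $\min\{k,aM\}$ of these features. For any vector $w$ supported on the blocks, $\mathbb E(w\cdot x)^2=(\kappa/a)\|w\|_2^2$.

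The Gilbert–Varshamov bound gives $M^{\Omega(a)}$ words in $[M]^a$ at pairwise Hamming distance at least $a/3$. For each word, define $\theta$ by placing weight $\sqrt{\tau/\kappa}$ at the indicated position of each block. Then
$$\|\theta\|_1^2=\max\{a\tau,2a^2\tau/k\}\le B^2,$$
since either $a=1$ or $100a\le\min\{B\sqrt{k/\epsilon},B^2/\epsilon\}$.

For distinct words, $\mathbb E((\theta-\theta')\cdot x)^2\ge2\tau/3$. Given the support of $x$, each logit is a Rademacher sum of variance at most $2\tau$, so its sixth moment is at most $120\tau^3$. We also have $|\sigma(z)-1/2-z/4|\le|z|^3/48$ and $\tau\le0.1$. Therefore,
$$\|\sigma(\theta\cdot x)-\sigma(\theta'\cdot x)\|_{L^2}\ge\frac14\sqrt{\frac{2\tau}3}-\frac{\sqrt{120}}{24}\tau^{3/2}>2\sqrt{\epsilon/2}.$$
By (1), no predictor has excess risk at most $\epsilon$ for two of these label distributions. Hence $\lg|\mathcal F|=\Omega(a\lg M)=\Omega(\Psi)$.

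For the remaining term, repeat the pool argument with one anchor and $m-1$ pool features. Use $\theta=(e_0+e_i)/2$ and the two inputs $e_i-e_0/2$ and $e_{i'}-e_0/2$. The margin is $1/4$, so an accurate predictor has sign error at most $160\epsilon<1/2$. This gives $|\mathcal F|\ge\lg(m-1)$. The larger of the two bounds proves the claim. □

## 5 Conclusions

We determined the leading term in the size of an accurate sparse logistic model. With suitable parameters, hashing, Elias–Fano indexing and randomized quantization attain it, and no other decoder does better. Hashing each binary digit separately gives a polynomial-time pipeline whose size is optimal, up to a constant factor, for L1-bounded models.

The lower bounds are worst-case statements over signed inputs, which are real-valued in Theorem 4.2. The constant in the error term of (3) is large, so the result is asymptotic. We have not determined the minimum for binary features, or how closely a polynomial-time learner can approach (2).
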